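# A Sharp Spectral Gain Condition for a Fixed-time Distributed Observer on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much gain the signed-power fixed-time distributed observer needs to estimate a linear leader over a fixed, leader-rooted directed network. We find an explicit constant $c_*$, depending only on the observer's gains and exponents, such that the observer converges in fixed time whenever $\mu<c_*\lambda$. Here $\lambda$ is the smallest real part of an eigenvalue of the grounded Laplacian, and $\mu$ is a scaled matrix measure of the leader. If the leader matrix is normal or in real Jordan form, $\mu$ is its exponential growth rate. In particular, a skew-symmetric leader needs no linear gain. For every choice of observer parameters, $c_*$ is the largest constant valid for all networks and all leader orders. It can be smaller than the linear gain, so the terms added to accelerate a convergent linear observer can destroy its global convergence. The same condition gives fixed-time synchronization of uncertain Euler-Lagrange systems with known bounds.

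## I. Introduction

Distributed observers let every agent in a network reconstruct the state of a leader that only some agents can measure. The linear observer of [1] converges exponentially, and the gain it needs is known exactly: the gain times the smallest real part of an eigenvalue of the grounded Laplacian must exceed the leader's growth rate. Nonlinear coupling can give convergence in finite time, or in a fixed time independent of initial conditions [2]. For example, finite-time observers were constructed in [3], and fixed-time designs for integrator chains and nonlinear agents were given in [4] and [5], respectively.

For a general linear leader and a general directed graph, Dong and Chen [6] added two element-wise signed powers, of exponents $a<1<b$, to the linear observer, and used the result to synchronize Euler-Lagrange systems. They require $b>1/a$ and a linear gain $c_1>\|D\otimes S\|$, where $S$ is the leader matrix and $D$ is a diagonal Lyapunov matrix of the graph. The recent extension to denial-of-service attacks in [7] keeps both requirements. These conditions ask for a large gain even for a harmonic leader, for which the linear observer works with any positive gain. As the signed powers only strengthen the coupling, one might expect the linear condition to remain sufficient.

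This paper shows that the expectation is right for skew-symmetric leaders and wrong in general, and it determines the worst-case loss exactly. Theorem 3.1 proves fixed-time convergence when $\mu(S)<c_*\lambda$, for all $0<a<1<b$. Theorem 4.1 shows that any larger constant admits a directed ring and a normal leader, of unrestricted order, with a constant nonzero estimation error. As the nonlinear gains tend to zero, $c_*$ tends to $\frac{1+b}{2b}c_1$, which is less than $c_1$. Theorem 5.1 carries the condition over to Euler-Lagrange systems.

Several ingredients have earlier sources. Lemma 3.1 is a weighted, quantitative form of the positivity of doubly hyperdominant matrices against repeated monotone nonlinearities [8]. Lemma 4.1 makes a set of constraints convex by taking many copies, in the spirit of the lossless S-procedure [9]. The limit in Lemma 4.2 is modeled on semiclassical measures [10]. The controller is that of [6], with a small change in the velocity error.

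The following notation is used. The norm $\|\cdot\|$ is Euclidean or spectral. Absolute values, inequalities and scalar functions act element-wise on vectors and matrices, and $\mathrm{sig}^p(s)=\mathrm{sign}(s)|s|^p$. We write $P\succeq0$ for a symmetric positive semidefinite matrix, and $\mathbb T=\mathbb R/\mathbb Z$. For functions on $\mathbb R$, $(f\otimes g)(x,x')=f(x)g(x')$ and $\langle f,g\rangle=\int fg$.

## II. Problem Formulation

Consider a leader, labeled $0$,
$$\dot\eta_0=S\eta_0,\qquad q_0=E\eta_0,\qquad \eta_0\in\mathbb R^n, \tag{1}$$
and $N$ followers. The constant weight $a_{ij}\ge0$ is positive when follower $i$ receives information from agent $j\ne i$, and $a_{ii}=0$. The grounded Laplacian $H\in\mathbb R^{N\times N}$ has entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\neq j$.

**Assumption 2.1.** Every follower can be reached from the leader along a directed path.

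The observer of [6] is
$$\dot\eta_i=S\eta_i-\phi(y_i),\qquad y_i=\sum_{j=0}^Na_{ij}(\eta_i-\eta_j), \tag{2}$$
where
$$\phi(s)=c_1s+c_2\,\mathrm{sig}^a(s)+c_3\,\mathrm{sig}^b(s).$$
Unless stated otherwise, $c_1\ge0$, $c_2,c_3>0$ and $0<a<1<b$. The matrix $Y=[y_1,\dots,y_N]=[\eta_1-\eta_0,\dots,\eta_N-\eta_0]H^T$ obeys
$$\dot Y=SY-\phi(Y)H^T. \tag{3}$$
Under Assumption 2.1, $H$ is invertible, so $Y=0$ exactly when all estimates are correct. The observer is called *fixed-time convergent* if the origin of (3) is Lyapunov stable and all solutions vanish after a common finite time.

Let $\lambda$ be the smallest real part of an eigenvalue of $H$, and put
$$\mu(S)=\inf_{\Theta}\ \tfrac12\lambda_{\max}\big(\Theta S\Theta^{-1}+\Theta^{-1}S^T\Theta\big),$$
where $\Theta$ ranges over positive definite diagonal matrices.

**Gain problem:** Given $\phi$, find the largest $c$ such that (2) is fixed-time convergent for all $n$, $N$, $S$ and all networks satisfying Assumption 2.1 and $\mu(S)<c\lambda$.

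**Remark 2.1.** The number $\mu(S)$ lies between the largest real part of an eigenvalue of $S$ and $\|S\|$. It equals the former if $S$ is normal or in real Jordan form. For such $S$, the linear observer ($c_2=c_3=0$) converges exponentially if and only if $\mu(S)<c_1\lambda$, since its error matrix is $I_N\otimes S-c_1H\otimes I_n$.

The answer involves the function
$$\Psi(s)=\int_0^s r\phi'(r)\,dr=\frac{c_1}{2}s^2+\frac{ac_2}{1+a}|s|^{1+a}+\frac{bc_3}{1+b}|s|^{1+b}.$$
We will show that the largest constant is
$$c_*=\frac{1+b}{b}\min_{s>0}\frac{\Psi(s)}{s^2}, \tag{4}$$
that is,
$$c_*=\frac{1+b}{b}\left[\frac{c_1}{2}+(b-a)\Big(\frac{ac_2}{(1+a)(b-1)}\Big)^{\frac{b-1}{b-a}}\Big(\frac{bc_3}{(1+b)(1-a)}\Big)^{\frac{1-a}{b-a}}\right].$$
We also use $\bar c=\min_{s>0}\phi(s)/s>c_1$. Since $\frac{1+b}{b}\Psi(s)<s\phi(s)$ for $s>0$, one has $c_*<\bar c$.

Two standard facts will be needed.

**Lemma 2.1** ([2]). Suppose $V\ge0$ is absolutely continuous and $\dot V\le-\rho_1V^p-\rho_2V^q$, with $\rho_1,\rho_2>0$ and $0<p<1<q$. Then $V(t)=0$ for $t\ge\frac1{\rho_1(1-p)}+\frac1{\rho_2(q-1)}$.

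**Lemma 2.2** ([11]). Under Assumption 2.1, $\lambda$ is a positive eigenvalue of $H$ and is at most the largest row sum of $H$. It has a positive eigenvector if the follower graph is strongly connected. For $0\le r<\lambda$, one has $(H-rI)^{-1}\ge0$, and hence there are vectors $v,w>0$ with
$$Hv\ge rv,\qquad H^Tw\ge rw. \tag{5}$$

## III. Distributed Observer Design

We use a diagonal quadratic Lyapunov function whose weights depend on the largest exponent in $\phi$.

**Lemma 3.1.** Let $v,w>0$ satisfy (5), let $b\geq 1$, and put $d_i=w_iv_i^{-1/b}$. Then, for $0<p\le b$ and $z\in\mathbb R^N$,
$$\sum_{i,j}d_iz_ih_{ij}\,\mathrm{sig}^p(z_j)\ \ge\ r\,\frac{1+b}{b}\,\frac{p}{1+p}\sum_id_i|z_i|^{1+p}.$$

*Proof:* Let $u_i=v_i^{p/b}$ and $u_0=v_0=0$. Concavity gives
$$u_i-u_j\ge\frac pb\,\frac{u_i}{v_i}\,(v_i-v_j),\qquad j=0,\dots,N.$$
Multiplying by $a_{ij}$ and summing over $j$ shows that $Hu\ge\frac pb\,ru$.

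Write $|z_i|=v_i^{1/b}s_i$. Since $h_{ij}\le0$ for $i\ne j$, the left-hand side of the claim is at least $\sum_{i,j}w_ih_{ij}u_js_is_j^p$. Young's inequality gives $s_is_j^p\le(s_i^{1+p}+ps_j^{1+p})/(1+p)$, with equality when $i=j$. The sum is therefore at least
$$\frac1{1+p}\sum_i\big(w_i(Hu)_i+p\,(H^Tw)_iu_i\big)s_i^{1+p}\ \ge\ r\,\frac{p/b+p}{1+p}\sum_iw_iu_is_i^{1+p}.$$
Finally, $w_iu_is_i^{1+p}=d_i|z_i|^{1+p}$. $\square$

**Theorem 3.1.** Under Assumption 2.1, the observer (2) is fixed-time convergent if
$$\mu(S)<c_*\lambda. \tag{6}$$
In particular, if $\mu(S)\le0$, it is fixed-time convergent for all $c_1\ge0$ and $c_2,c_3>0$.

*Proof:* Choose $r\in(0,\lambda)$, $\sigma\in[0,c_*r)$ and $\Theta=\mathrm{diag}(\theta_k)$ such that $x^T\Theta^2Sx\le\sigma\|\Theta x\|^2$ for all $x$. Take $d_i$ from Lemma 3.1, and scale $\Theta$ so that the numbers $\omega_{ik}=d_i\theta_k^2$ sum to one. Let
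$$V=\sum_{i,k}\omega_{ik}y_{ik}^2,$$
where $y_{ik}$ is the $k$-th entry of $y_i$. Apply Lemma 3.1 to each row of $Y$ with $p=1,a,b$. Together with (4), this gives
$$\tfrac12\dot V\le\sum_{i,k}\omega_{ik}\Big(\sigma y_{ik}^2-r\frac{1+b}{b}\Psi(y_{ik})\Big)\le-\delta\sum_{i,k}\omega_{ik}\Psi(y_{ik}),$$
where $\delta=\frac{1+b}{b}(r-\sigma/c_*)>0$. Let $\underline\omega=\min\omega_{ik}$. Subadditivity and Jensen's inequality give, respectively,
$$\sum\omega_{ik}|y_{ik}|^{1+a}\ge\underline\omega^{\frac{1-a}2}V^{\frac{1+a}2},\qquad \sum\omega_{ik}|y_{ik}|^{1+b}\ge V^{\frac{1+b}2}.$$
Thus $V$ is nonincreasing and, by Lemma 2.1, it vanishes after the time
$$T_1^*=\frac1\delta\left(\frac{(1+a)\,\underline\omega^{\frac{a-1}2}}{a(1-a)c_2}+\frac{1+b}{b(b-1)c_3}\right).\qquad\square$$

**Remark 3.1.** The condition of [6] is $c_1>\|D\|\|S\|$, where $D$ is positive diagonal and $H^TD+DH-2I\succeq0$. Testing the last inequality on an eigenvector for $\lambda$ gives $\lambda\|D\|\ge1$, so that condition forces $c_1\lambda>\|S\|$. It therefore implies (6) whenever $\mu(S)\le\frac{1+b}{2b}\|S\|$. For faster growing leaders, it can be the weaker requirement on particular graphs.

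**Remark 3.2.** The linear condition $\mu(S)<c_1\lambda$ remains sufficient in two cases.

First, if $c_3=0$, the proof above with $b=1$ in Lemma 3.1 gives $\dot V\le-\rho V^{(1+a)/2}$ for some $\rho>0$. The observer then converges in finite time.

Second, suppose $\Delta H$ is symmetric for some positive diagonal $\Delta$, as it is for undirected follower graphs. Then $P=\Delta H^{-1}$ is positive definite, $z^TPz\le z^T\Delta z/\lambda$, and $z^TPH\phi(z)=z^T\Delta\phi(z)$. Using $P$ in place of $\mathrm{diag}(d_i)$ gives fixed-time convergence whenever $\mu(S)<\bar c\lambda$.

Any loss relative to the linear observer thus requires both the superlinear term and a directed network.

## IV. Sharpness of the Gain Condition

We first show that, when the leader's order is unrestricted, convergence requires a quadratic inequality to be solvable. We then show that on long directed rings it has no solution beyond $c_*$.

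**Lemma 4.1.** Let Assumption 2.1 hold, let $0<\sigma<\bar c\lambda$, and put $F(z)=H\phi(z)-\sigma z$. Suppose that no nonzero $P\succeq0$ satisfies
$$z^TPF(z)\ge0\qquad\text{for all } z\in\mathbb R^N. \tag{7}$$
Then there are $n$ and a skew-symmetric $\Omega\in\mathbb R^{n\times n}$ such that (3), with $S=\sigma I_n+\Omega$, has a nonzero equilibrium.

*Proof:* Every symmetric solution $P$ of (7) is positive semidefinite. To see this, take $r<\lambda$ with $\sigma<\bar cr$, and take $w$ from (5). Along $\dot z=-F(z)$, almost everywhere,
$$\tfrac{d}{dt}w^T|z|\le\sigma w^T|z|-w^TH|\phi(z)|\le(\sigma-\bar cr)\,w^T|z|.$$
So $z(t)\to0$. By (7), $z^TPz$ is nonincreasing, and hence $z(0)^TPz(0)\ge0$.

Let $Q(z)=zF(z)^T+F(z)z^T$. By the hypothesis and the previous paragraph, the matrices $Q(z)$ lie in no closed half-space through the origin of the space of symmetric matrices. The convex cone they generate is therefore the whole space. Finitely many of them, $Q(z_1),\dots,Q(z_J)$, already generate it, and we include a basis of $\mathbb R^N$ among the $z_j$.

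The linear map $L\nu=\sum_j\nu_jQ(z_j)$ has a linear right inverse $L^+$. Expressing $-\sum_jQ(z_j)$ as a nonnegative combination gives a vector $\nu^0>0$ with $L\nu^0=0$. To replace real weights by multiplicities, define for $\nu\ge0$
$$\Lambda(\nu)=\sum_j\Big(\lfloor\nu_j\rfloor Q(z_j)+Q\big((\nu_j-\lfloor\nu_j\rfloor)z_j\big)\Big).$$
This map is continuous because $Q(0)=0$, and $\|\Lambda(\nu)-L\nu\|\le C_0$ for a constant $C_0$.

For large $t$, all entries of $t\nu^0+L^+X$ are at least one whenever $\|X\|\le C_0$. The map $X\mapsto X-\Lambda(t\nu^0+L^+X)$ sends that ball into itself. Brouwer's theorem gives a zero of $\Lambda$ with all entries at least one. We thus obtain vectors $\xi_1,\dots,\xi_n$, with repetitions allowed, which span $\mathbb R^N$ and satisfy $\sum_kQ(\xi_k)=0$.

Let $Y$ and $U$ have rows $\xi_k^T$ and $F(\xi_k)^T$. Then $Y$ has full column rank and $Y^TU$ is skew-symmetric. With $Y^+=(Y^TY)^{-1}Y^T$, set
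$$\Omega=UY^+-(UY^+)^T-(Y^+)^T(Y^TU)Y^+.$$
This matrix is skew-symmetric, and $\Omega Y=U=\phi(Y)H^T-\sigma Y$. Hence $Y$ is an equilibrium of (3). $\square$

Next, fix $\sigma>c_*$. Choose a smooth $\vartheta:\mathbb T\to[0,1]$ that equals one on some arc, and a smooth $\ell\ge0$ supported in that arc, such that
$$\int_{\mathbb T}\vartheta<1-\frac{c_*}{\sigma},\qquad\int_{\mathbb T}\ell=1. \tag{8}$$
Place $N$ followers on a directed ring with edge weights $N$, and set $a_{i0}=\ell(i/N)$. With follower indices taken modulo $N$, the grounded Laplacian is
$$(H_Nz)_i=N(z_i-z_{i-1})+\ell(i/N)z_i.$$
Assumption 2.1 holds for large $N$. In the rest of this section, $C$ denotes constants independent of $N$.

By Lemma 2.2, the eigenvalue $\lambda_N$ lies in $(0,\max\ell]$. Its positive eigenvector satisfies
$$v_{i-1}/v_i=1+(\ell(i/N)-\lambda_N)/N.$$
These ratios have product one. Taking logarithms gives $\lambda_N\to1$ and $\max v/\min v\le C$. Since $H_N^{-1}\ge0$ and $H_N^{-1}v=v/\lambda_N$, the row sums of $H_N^{-1}$ are bounded. In summary,
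$$\lambda_N\to1,\qquad\|H_N\|\le CN,\qquad\|H_N^{-1}\|\le C\sqrt N. \tag{9}$$

**Lemma 4.2.** For all sufficiently large $N$, no nonzero $P\succeq0$ satisfies (7) with $H=H_N$.

*Proof:* Suppose that solutions $P=P_N$, normalized by $\|P\|=1$, exist for infinitely many $N$. Steps 1 and 2 find a length scale at which they have a nonzero limit. Step 3 shows that the nonlinearity forces this limit to be diagonal up to a constant kernel. Steps 4 and 5 exclude such a limit.

*Step 1: choice of scale.* For $l\in\mathbb Z$, let $\mathbf e_l\in\mathbb C^N$ have entries $e^{2\pi\mathrm i\,lj/N}$. Put
$$p_l=\mathbf e_l^*P\mathbf e_l\in[0,N],\qquad \Sigma(r)=\sum_{|l|\le r}p_l.$$
Let $k_0=\frac5{1-a}+\frac3a$ and $\delta=N^{-k_0}$. We claim that $\Sigma(1)>\delta^4$ for large $N$.

Suppose not. Fix $j$ and $h\in[0,1]$, and let $u_i=h+1-\cos(2\pi(i-j)/N)$. This vector is a bounded combination of $\mathbf e_0,\mathbf e_{\pm1}$, so $\|Pu\|\le(u^TPu)^{1/2}\le C\delta^2$. For a unit vector $\xi$ and $z=u+\delta\xi$, the local Hölder continuity of $\phi$ gives
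$$\|F(z)\|\le CN^{3/2},\qquad\|F(z)-F(u)\|\le CN^{3/2}\delta^a.$$
Inserting $z$ in (7) and dividing by $\delta$ yields $-\xi^TPF(u)\le CN^{3/2}\delta^a$. As $\xi$ is arbitrary,
$$\|PH_N\phi(u)\|\le CN^{3/2}\delta^a.$$

Use this for $h=N^{-5/(1-a)}$ and for $h=0$, and subtract. The difference of the two vectors $\phi(u)$ has $j$-th entry $\phi(h)\ge c_2h^a$. Its other entries are $O(N^2h)$, since the corresponding $u_i$ lie in $[8N^{-2},3]$. So the $j$-th column of $PH_N$ has norm at most
$$CN^{3/2}(\delta/h)^a+CN^{7/2}h^{1-a}\le CN^{-3/2}.$$
This holds for every $j$, whence $\|PH_N\|\le C/N$. By (9), $1=\|P\|\le CN^{-1/2}$, which is false for large $N$. The claim follows.

Fix an integer $k>32k_0+10$. Let $R$ maximize $r^{-k}\Sigma(r)$ over integers $r\ge N^{1/8}$. At the smallest such $r$, the value is at least $2^{-k}N^{-k/8-4k_0}$. For $r\ge N^{1/4}$, it is at most $3N^{5/4-k/4}$, since $\Sigma(r)\le3rN$. Hence, for large $N$,
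$$N^{1/8}\le R\le N^{1/4},\qquad\Sigma(jR)\le j^k\,\Sigma(R),\quad j=1,2,\dots \tag{10}$$

*Step 2: the limit.* For $\Gamma\in C_c^\infty(\mathbb T\times\mathbb R^2)$, define
$$B_N(\Gamma)=\frac{R^2}{\Sigma(R)}\int_0^1\sum_{i,j\in\mathbb Z}P_{ij}\,\Gamma\big(t,R(\tfrac iN-t),R(\tfrac jN-t)\big)\,dt,$$
with the indices of $P$ taken modulo $N$. The integrand has period one. We write $B_N(\chi,K)$ when $\Gamma=\chi(t)K(x,x')$.

For $f\in C_c^\infty(\mathbb R)$, let $f_t\in\mathbb R^N$ have entries $\sum_{l\in\mathbb Z}f(R(i/N+l-t))$. Then
$$B_N(\chi,f\otimes g)=\frac{R^2}{\Sigma(R)}\int_0^1\chi(t)\,f_t^TPg_t\,dt.$$
Poisson summation gives $f_t=R^{-1}\sum_l\hat f(l/R)e^{-2\pi\mathrm i\,lt}\mathbf e_l$, where $\hat f$ is the Fourier transform. Therefore
$$B_N(1,f\otimes f)=\frac1{\Sigma(R)}\sum_lp_l\,|\hat f(l/R)|^2. \tag{11}$$
For $f,g$ supported in a fixed interval, (10), (11) and the Cauchy-Schwarz inequality give
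$$|B_N(\chi,f\otimes g)|\le C\|\chi\|_\infty\|f\|_{C^k}\|g\|_{C^k}.$$
A general $\Gamma$ with support in a fixed box can be expanded in a Fourier series on a larger box and multiplied by a product cutoff. This yields $|B_N(\Gamma)|\le C\|\Gamma\|_{C^{2k+4}}$.

Along a subsequence, $B_N$ therefore converges to a distribution $B$. Moreover, $B_N(\Gamma_N)\to B(\Gamma)$ whenever $\Gamma_N\to\Gamma$ in $C_c^\infty$. By (11),
$$B(1,f\otimes f)\ge1\qquad\text{if } |\hat f|\ge1\text{ on }[-1,1]. \tag{12}$$
With $\partial=\partial_x+\partial_{x'}$, integration by parts in $t$ gives
$$R\,B_N(\chi,\partial K)=B_N(\chi',K). \tag{13}$$

Call $f\in C_c^\infty(\mathbb R)$ *admissible* if $g=\phi(f)$ is smooth. Let $\psi(x)=\exp(-1/(1-x^2))$ for $|x|<1$, and $\psi=0$ elsewhere. Every positive power of $\psi$, translated, dilated and multiplied by a nowhere vanishing smooth function, is admissible. So are finite sums of such functions with disjoint supports.

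For admissible $f$ and large $N$, one has $\phi(f_t)=g_t$. The vector $H_Ng_t$ is obtained by the same sampling from the profile
$$N\big(g(x)-g(x-R/N)\big)+\ell(t+x/R)g(x)=Rg'(x)+\ell(t)g(x)+o(1).$$
The error tends to zero in $C_c^\infty$, because $R\to\infty$ and $R^2/N\to0$. Put $z=f_t$ in (7) and integrate against a smooth $\chi\ge0$. This gives
$$R\,B_N(\chi,f\otimes g')+B(\chi\ell,f\otimes g)-\sigma B(\chi,f\otimes f)\ge-o(1). \tag{14}$$

*Step 3: the form of the limit.* Fix $\chi\ge0$. By (13), $B(\chi,\partial K)=0$ for every $K$. Hence $B(\chi,f\otimes g)=\langle f,\varpi*g\rangle$ for a distribution $\varpi$ on $\mathbb R$, which is even because $P$ is symmetric. The operator $Au=\varpi*u'$ is skew-symmetric and anticommutes with reflection.

Dividing (14) by $R$ gives $\langle f,A\phi(f)\rangle\ge0$. Applying this also to $f(-x)$ shows that
$$\langle f,A\phi(f)\rangle=0\qquad\text{for all admissible } f. \tag{15}$$

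Choose $s_0>0$ with $\phi''(s_0)\ne0$. Given a bounded open interval $I$, choose an admissible $f_0$ equal to $s_0$ on $I$. Insert $f=f_0+\epsilon u$ in (15), with $u\in C_c^\infty(I)$, and expand in $\epsilon$. Since $\langle u,Au\rangle=0$, the second-order term gives $\int u^2Af_0=0$. Thus $Af_0=0$ on $I$. The third-order term then gives $\langle u,A(u^2)\rangle=0$.

As $I$ is arbitrary, this holds for all $u\in C_c^\infty(\mathbb R)$. Polarization and skew-symmetry yield
$$A(u_1u_2)=u_1Au_2+u_2Au_1.$$
So $A$ is a derivation that commutes with translations, and hence a constant multiple of $d/dx$. Therefore $\varpi$ is a multiple of the Dirac mass plus a constant, that is,
$$B(\chi,K)=J_1(\chi)\int K(x,x)\,dx+J_2(\chi)\iint K. \tag{16}$$
By linearity, (16) extends to all smooth $\chi$, with linear functionals $J_1,J_2$. Taking $K=f\otimes f$ with $\int f=0$ shows that $J_1(\chi)\ge0$ for $\chi\ge0$.

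*Step 4: even profiles.* Let $f$ be even and admissible, and put $G=\frac12(f\otimes g'+g'\otimes f)$. The function $\kappa(x)=\int f(s)g(s+x)\,ds$ is even, so
$$\int_{\mathbb R}G(x+s,x'+s)\,ds=\tfrac12\big(\kappa'(x'-x)+\kappa'(x-x')\big)=0.$$
Hence $K_f(x,x')=\int_{-\infty}^0G(x+s,x'+s)\,ds$ belongs to $C_c^\infty(\mathbb R^2)$, and $\partial K_f=G$. Moreover,
$$K_f(x,x)=\int_{-\infty}^xfg'=\Psi(f(x)),\qquad\iint K_f=-\iint xG=\tfrac12\int f\int g.$$

By the symmetry of $P$ and (13), the first term in (14) converges to $B(\chi',K_f)$. Using (16), we obtain $I_1+I_2\ge0$, where
$$I_1=J_1(\chi')\int\Psi(f)+J_1(\chi\ell)\int fg-\sigma J_1(\chi)\int f^2,$$
$$I_2=J_2\big(\tfrac12\chi'+\chi\ell\big)\int f\int g-\sigma J_2(\chi)\Big(\int f\Big)^2.$$
Replacing $f(x)$ by $f(x/L)$ multiplies $I_1$ by $L$ and $I_2$ by $L^2$. As $L>0$ is arbitrary, $I_1\ge0$ and $I_2\ge0$ separately.

There is an even admissible $f$ with $\int g=0\ne\int f$. Indeed, take
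$$f(x)=s\psi(x)-\psi\Big(\frac{x-x_0}{L}\Big)-\psi\Big(\frac{x+x_0}{L}\Big),\qquad 2L=\frac{\int\phi(s\psi)}{\int\phi(\psi)},$$
with $x_0>1+L$. For large $s$ one has $2L>s$, because $b>1$. For this $f$, the inequality $I_2\ge0$ gives $J_2(1)\le0$. Then (12) and (16) force $J_1(1)>0$.

*Step 5: the contradiction.* In $I_1\ge0$, take $f=s\psi^{1/j}$ and let $j\to\infty$. For all $s>0$ and smooth $\chi\ge0$, this gives
$$J_1(\chi')+\frac{s\phi(s)}{\Psi(s)}J_1(\chi\ell)-\sigma\frac{s^2}{\Psi(s)}J_1(\chi)\ge0. \tag{17}$$
Apply (17) to $\vartheta\chi$ and let $s\to\infty$, so that the two ratios tend to $\frac{1+b}{b}$ and $0$. Apply it also to $(1-\vartheta)\chi$, with $s$ the minimizer in (4). Since $\vartheta\ell=\ell$, the sum of the two inequalities is
$$J_1(\chi'+\varrho\chi)\ge0,\qquad\varrho=\frac{1+b}{b}\Big(\ell-\frac{\sigma}{c_*}(1-\vartheta)\Big).$$
By (8), the mean $\bar\varrho$ of $\varrho$ is negative. The function $\chi(t)=\exp\int_0^t(\bar\varrho-\varrho)$ is positive and periodic, and $\chi'+\varrho\chi=\bar\varrho\chi$. Thus
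$$0\le\bar\varrho\,J_1(\chi)\le\bar\varrho\,(\min\chi)\,J_1(1)<0,$$
a contradiction. $\square$

The two lemmas complete the solution of the gain problem.

**Theorem 4.1.** Fix $c_1\ge0$, $c_2,c_3>0$, $0<a<1<b$ and $c>c_*$. There exist a directed ring satisfying Assumption 2.1, an order $n$, and a leader $S=\sigma I_n+\Omega$ with $\Omega^T=-\Omega$, such that $\mu(S)=\sigma<c\lambda$ and (2) has a solution with constant nonzero estimation error. Consequently, the answer to the gain problem is $c_*$.

*Proof:* Choose $\sigma$ with $c_*<\sigma<\min\{c,\bar c\}$. By (9), $\sigma<\min\{c,\bar c\}\lambda_N$ for large $N$. Lemmas 4.2 and 4.1 then give the leader and the equilibrium. Together with Theorem 3.1, this identifies the largest constant. $\square$

**Remark 4.1.** If $c_1>0$ and $c_2,c_3$ are small, then $c_*<c_1$. Taking $c=c_1$ gives a system on which the linear observer converges globally and (2) does not. The least factor $\gamma$ such that $c_1\lambda>\gamma\mu(S)$ guarantees fixed-time convergence for all $c_2,c_3>0$, all leaders and all networks is
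$$\gamma=\frac{2b}{1+b}.$$
Theorem 4.1 gives no bound on $n$, and it does not assert that the equilibrium is attracting.

## V. Robust Controller Design

Let the followers be Euler-Lagrange systems
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^m. \tag{18}$$
The coefficients are continuous and unknown. We assume known positive constants such that the symmetric matrix $M_i$ has its eigenvalues in $[k_{\underline m},k_{\overline m}]$, $\|C_i\|\le k_c\|\dot q_i\|$ and $\|G_i\|\le k_g$.

We use the controller of [6], with $ES\eta_i$ in place of $E\dot\eta_i$ in the velocity error. This avoids differentiating the signed powers during the observer transient. Let $\frac12<\alpha<1<\beta$ be ratios of odd integers, and set
$$\bar q_i=q_i-E\eta_i,\qquad \bar v_i=\dot q_i-ES\eta_i,\qquad v_i^*=-\gamma_1\bar q_i^\alpha-\gamma_2\bar q_i^\beta,$$
$$\varepsilon_i=\bar v_i^{1/\alpha}-(v_i^*)^{1/\alpha},\qquad\zeta_i=\varepsilon_i^{2-\alpha},\qquad u_{0i}=-k_1\varepsilon_i^{2\alpha-1}-k_2\varepsilon_i^{\frac\beta\alpha+\beta+\alpha-2}.$$
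With $\epsilon=(k_{\overline m}-k_{\underline m})/(k_{\overline m}+k_{\underline m})$, the control law is
$$\begin{aligned}
\tau_i&=\frac{2(u_{1i}+u_{2i})}{k_{\underline m}^{-1}+k_{\overline m}^{-1}},\qquad u_{2i}=u_{0i}+ES^2\eta_i,\\
u_{1i}&=-\frac{\epsilon\|u_{2i}\|+k_{\underline m}^{-1}(k_c\|\dot q_i\|^2+k_g)}{1-\epsilon}\,\frac{\zeta_i}{\|\zeta_i\|},
\end{aligned}\tag{19}$$
where $u_{1i}=0$ if $\zeta_i=0$. Solutions are understood in the sense of Filippov.

The next lemma collects facts that do not involve the observer. We drop the agent index and use $j$ for components.

**Lemma 5.1** ([6], the two lemmas of Section IV and their proofs). Under (19), $Z=\ddot q-u_2$ satisfies $\zeta^TZ\le0$. There are gains $\gamma_1,\gamma_2,k_1,k_2>0$ and constants $\rho_0,\rho_1,\rho_2>0$ with the following property. The function
$$W=\sum_j\Big(\frac{\bar q_j^2}{2}+\frac{|\bar q_j|^{1+\beta/\alpha}}{1+\beta/\alpha}+\int_{v_j^*}^{\bar v_j}\big(s^{1/\alpha}-(v_j^*)^{1/\alpha}\big)^{2-\alpha}ds\Big)$$
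is $C^1$, positive definite and proper, and its derivative $\mathcal DW$ along $\dot{\bar q}=\bar v$, $\dot{\bar v}=u_0$ satisfies both
$$\mathcal DW\le-\rho_0(\|\bar q\|+\|\varepsilon\|)^{\frac\beta\alpha+\beta},\qquad \mathcal DW\le-\rho_1W^{\frac{1+\alpha}2}-\rho_2W^{\frac{\beta(1+\alpha)}{\alpha+\beta}}.$$

**Theorem 5.1.** Consider (1) and (18) with the bounds above. Suppose Assumption 2.1 and (6) hold, and apply (2) and (19) with the gains of Lemma 5.1. Then all solutions exist for $t\ge0$. The origin of the errors $(q_i-q_0,\dot q_i-\dot q_0,\eta_i-\eta_0)$, $i=1,\dots,N$, is Lyapunov stable, and the errors vanish after a time independent of the initial conditions.

*Proof:* The errors are related to $(\bar q_i,\bar v_i,y_i)$, $i=1,\dots,N$, by an invertible linear map. For each agent,
$$\dot{\bar q}=\bar v+E\phi(y),\qquad\dot{\bar v}=u_0+Z+ES\phi(y).$$
One has $\partial W/\partial\bar v=\zeta$. The inequality $\zeta^TZ\le0$ persists under Filippov convexification because $\zeta$ is continuous. Thus, almost everywhere,
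$$\dot W\le\mathcal DW+C\|\nabla W\|\,\|\phi(y)\|.$$

We have $|\bar v_j-v_j^*|\le2^{1-\alpha}|\varepsilon_j|^\alpha$ and $|\partial (v_j^*)^{1/\alpha}/\partial\bar q_j|\le C(1+|\bar q_j|^{\beta/\alpha-1})$. Since also $2-\alpha\le\beta/\alpha$, it follows that
$$\|\nabla W\|\le C(1+\|\bar q\|+\|\varepsilon\|)^{\beta/\alpha}.$$
This exponent is smaller than the one in the first estimate of Lemma 5.1. So for each $h>0$ there is $C_h$ such that $\dot W\le C_h\|\phi(y)\|$ whenever $\|\phi(y)\|\le h$.

By the proof of Theorem 3.1, $\|Y(t)\|\le C\|Y(0)\|$, and $Y=0$ after $T_1^*$. Taking $h\ge\sup_t\|\phi(y(t))\|$, we obtain
$$W(t)\le W(0)+C_hT_1^*\sup_s\|\phi(y(s))\|.$$
This excludes finite escape and, with $h=1$, proves Lyapunov stability. For $t\ge T_1^*$ one has $\dot W\le\mathcal DW$, and Lemma 2.1 gives a uniform settling time. $\square$

## VI. Examples

*A harmonic leader.* Let
$$S=\begin{bmatrix}\sigma&1\\-1&\sigma\end{bmatrix}, \tag{20}$$
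first with $\sigma=0$, which is the leader used in [6]. Take a directed ring with unit weights in which only follower 1 hears the leader. The positive eigenvector has its smallest entry at follower 1, and summing $Hv=\lambda v$ gives $v_1=\lambda\sum_iv_i$. So $\lambda\le1/N$, and the condition of [6] requires $c_1>N$. Theorem 3.1 allows $c_1=0$ for every $N$.

*The gains of [6].* For $c_1=8.4$, $c_2=c_3=1$, $a=3/5$ and $b=3$, formula (4) gives
$$c_*=5.6+0.6\cdot10^{1/6}\approx6.48<c_1.$$
These gains work whenever $\mu(S)\le6.48\lambda$. They fail for some normal leader and network with $\mu(S)<6.49\lambda$, although their linear part alone works whenever $\mu(S)<8.4\lambda$.

*Failure with a second-order leader.* This construction is independent of Section IV. Take $c_1=c_3=1$, $b=11$, any $a\in(0,1)$, and the leader (20). Consider the planar equation
$$\xi'=-Sy,\qquad y=\phi^{-1}(\xi),\qquad y(0)=[s,0]^T,\quad s>0.$$
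As a function of $\xi$, the energy $\Psi(y_1)+\Psi(y_2)$ has gradient $y$. Its derivative along solutions is therefore $-\sigma\|y\|^2$.

For $\sigma=0$, the orbit is a closed level curve that crosses the positive first axis transversally. For small $\sigma>0$, it first returns to that half-axis after a time $L$, at a point $\rho\,\xi(0)$ with $0<\rho<1$. The energy balance gives
$$\lim_{\sigma\to0}\frac{\ln(1/\rho)}{\sigma L}=\frac{\overline{\|y\|^2}}{s\phi(s)}, \tag{21}$$
where the bar denotes the time average over the closed orbit.

Temporarily let $c_2=0$. Conservation of energy gives $\|y\|^2=s^2+\frac{11}6(s^{12}-y_1^{12}-y_2^{12})$. As $s\to0$, $y/s$ tends to a uniform rotation, and the mean of $\cos^{12}$ is $924/4096$. Hence
$$\frac{\overline{\|y\|^2}-s\phi(s)}{s^{12}}\ \longrightarrow\ \frac{11}6\Big(1-\frac{1848}{4096}\Big)-1=\frac{19}{3072}>0.$$
So the ratio (21) exceeds one for a small $s$. By continuity, it still does for a small $c_2>0$. Fix these values, and then fix $\sigma>0$ with $\ln(1/\rho)/L>\sigma$.

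Now follow the Euler polygon $\xi_{i+1}=\xi_i-\delta_iS\phi^{-1}(\xi_i)$ from $\xi_1=\xi(0)$ for one turn. Use a small constant step, and shorten the last step so that $\xi_{N+1}=\hat\rho\,\xi_1$. As the step tends to zero, $\hat\rho\to\rho$ and $\sum\delta_i\to L$. Define a ring by
$$a_{i,i+1}=\frac1{\delta_i}\quad (i<N),\qquad a_{N1}=\frac{\hat\rho}{\delta_N},\qquad a_{N0}=\frac{1-\hat\rho}{\delta_N}.$$
Then $\sum_jh_{ij}\xi_j=S\phi^{-1}(\xi_i)$, so the vectors $\phi^{-1}(\xi_i)$ form a nonzero equilibrium of (3).

The positive eigenvector of $H$ gives $\prod_i(1-\lambda\delta_i)=\hat\rho$, with positive factors. Thus $\lambda\to\ln(1/\rho)/L>\sigma$. For a small step, the linear observer converges globally on this ring, while (2) does not.

## VII. Conclusion

This paper has determined the largest constant $c_*$ for which $\mu(S)<c_*\lambda$ guarantees fixed-time convergence of the signed-power distributed observer, over all leader orders and all fixed leader-rooted digraphs. The condition removes the linear gain for skew-symmetric leaders, shows that the superlinear term can cost a factor approaching $2b/(1+b)$ for growing leaders, and suffices to synchronize uncertain Euler-Lagrange systems with known bounds. The best constant for a prescribed leader order is not determined here.
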